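\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed Running Time of Fixed-Peak Refinement in Coincidence-Maximizing Customer Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-peak refinement groups electricity customers by alternating between group peak times and an exact reassignment under minimum group sizes. A few dozen updates suffice on smart-meter panels, yet no polynomial bound is known. We study the number of updates at zero stopping tolerance when loads are independent with bounded densities and the initial partition may depend on the loads. We prove that noise does not make refinement polynomial, in contrast with $K$-means. For $K$ groups, we construct panels whose dimensions and density bound are polynomial in $K$ and on which, with probability at least $0.9$, some start leads to $2^{K-1}$ updates of negligible total gain. A later update then raises the weighted coincidence factor by more than 45 percentage points. This holds for all minimum sizes up to equal groups. Conversely, suppose that the numbers of groups and intraday intervals are fixed, groups need only be nonempty, and ties are broken conservatively. The expected number of updates from the worst start is then polynomial. Without noise, it can be exponential even for two groups and two intervals.
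\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{he} coincidence factor (CF) of a customer group compares its aggregate peak with the sum of its members' individual peaks, and it is a basic input to distribution planning. G\'alvez, Martos Venturini, and Mondrzak \cite{galvez} proposed forming groups by maximizing a peak-demand-weighted CF. They proved this problem strongly NP-hard and introduced a fixed-peak refinement procedure (R), in which each reassignment is solved exactly in polynomial time and each accepted update improves the objective. In their timed runs, R stopped after 10--49 updates. Their analysis bounds the cost of one update but not the number of updates, and their implementation relies on a tolerance of $10^{-14}$ and a limit of 200 iterations. It therefore leaves open whether R is efficient and how much an early stop can lose.

Smoothed analysis addresses such questions by adding a small amount of noise to a worst-case input \cite{spielman,beier}. The $K$-means method, which resembles R, can take exponentially many iterations \cite{vattani}. Under Gaussian perturbation, however, its expected running time from any start is polynomial in all parameters, including the number of clusters \cite{arthur}. A separate literature concerns single-vertex local search for Max-Cut. Polynomial smoothed bounds are known for graphs of logarithmic degree \cite{elsasser} and for complete graphs \cite{angel,bibak}, while the published bounds for general graphs are quasi-polynomial \cite{etscheid,chen}. Similar results hold for coordination games with a fixed number of strategies \cite{boodaghians}. On the negative side, Michel and Scott \cite{michel} showed that local search with three-vertex moves admits superpolynomial runs after smoothing when the moves are chosen adversarially. None of these results covers R. Its steps are exact best responses, its interaction graph is bipartite with large degrees, and its coefficients are shared across groups and coupled by a daily normalization.

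To address this gap, we bound the smoothed number of updates of R from both sides. Throughout, the stopping tolerance is zero and the initial partition may depend on the realized loads. The paper makes three main contributions:
\begin{enumerate}
\item We prove that R does not have polynomial smoothed complexity. With $K$ groups and polynomially many customers, days, and intervals, R can need $2^{K-1}$ updates to come within 45 percentage points (pp) of its own final weighted CF. This holds under any tie-breaking rule and any minimum sizes up to equal groups.
\item We prove a polynomial smoothed bound when the numbers of groups and intervals are fixed, for minimum size one and a specified tie-breaking rule. Minimum size one is the setting of the main experiments in \cite{galvez}.
\item We show that this bound requires noise, since the worst case is exponential with two groups and two intervals.
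\end{enumerate}

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Refinement and Its Running Time}
\label{sec:model}

\subsection{Fixed-Peak Refinement}

Let $\ell_{i,d}(t)\in[0,1]$ be the load of customer $i$ on day $d$ at interval $t$. There are $N$ customers, $D$ days, and $m\geq2$ intervals, and hence $p=NDm$ loads. Let $B_d=\sum_i\max_t\ell_{i,d}(t)$ and $w_{i,d}(t)=\ell_{i,d}(t)/B_d$. For a partition $\mathcal C$ into $K\geq2$ labeled groups $C_k$ and an array $\boldsymbol\tau=(\tau_{k,d})$ of intervals, define
\begin{equation}
Q(\mathcal C,\boldsymbol\tau)=\sum_{k}\sum_{i\in C_k}\sum_{d}w_{i,d}(\tau_{k,d})\in[0,D].
\label{eq:Q}
\end{equation}
The weighted CF of $\mathcal C$ is $\max_{\boldsymbol\tau}Q(\mathcal C,\boldsymbol\tau)/D$. The innermost sum in \eqref{eq:Q} is the \emph{score} of customer $i$ in group $k$. A partition is feasible if $|C_k|\geq L_k$ for given minimum sizes $L_k\geq1$.

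Given a feasible partition, R sets $\tau_{k,d}$ to a peak interval of group $k$ on day $d$. It then finds a feasible partition maximizing $Q(\cdot,\boldsymbol\tau)$. If this strictly increases $Q$, the update is accepted and the procedure repeats. Otherwise, R stops. No partition is visited twice, so there are at most $K^N$ updates. We write $T$ for the largest number of accepted updates over all feasible initial partitions.

Groups with identical peak times give identical scores, so the reassignment can have ties even on noisy data. The \emph{conservative rule} selects a maximizer that moves the fewest customers and, among these, the one with the lexicographically smallest vector of labels.

\subsection{Worst-Case Behavior}

Without noise, R can be slow in the smallest nontrivial setting.

\begin{proposition}
\label{prop:worst}
For every $n$, there is a panel with $K=m=2$ and $N,D=O(n)$ on which $T=\Omega(2^n)$ for all $L_1,L_2\leq N/2$.
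\end{proposition}

\begin{IEEEproof}
Michel and Scott \cite[Theorem~1.2 and Section~2]{michel} construct a graph with $O(n)$ vertices, integer edge weights $X_{uv}$, and an initial cut with the following property. For $\Omega(2^n)$ consecutive steps, exactly one vertex flip improves the cut. Encode cuts by sign vectors $z$, and put $V=I-2X$. If flipping $v$ changes the cut weight by $\Delta_v$, then $z_v(Vz)_v=1-2\Delta_v\neq0$. Along this sequence, the map $z\mapsto\operatorname{sign}(Vz)$ therefore performs the unique improving flip.

Create one day per vertex and two customers $v^+,v^-$ per vertex. On day $d$, give $v^\pm$ the profile $(h_d\pm V_{vd},\,h_d\mp V_{vd})$. Choose the constants $h_d$ so that the loads are positive and $B_d$ does not depend on $d$, and rescale into $[0,1]$. Represent $z$ by placing $v^{z_v}$ in group 1 and its twin in group 2.

The two groups then peak at opposite intervals, as specified by $y=\operatorname{sign}(Vz)$. The score of $v^\pm$ in group 1 minus its score in group 2 is a positive multiple of $\pm(Vy)_v$. The unique best reassignment thus represents $\operatorname{sign}(Vy)$ and keeps the group sizes equal. Each update performs two flips of the sequence.
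\end{IEEEproof}

\subsection{Smoothed Behavior}

Following \cite{beier}, we call a random panel \emph{$\phi$-smooth} if its loads are independent and each has a density on $[0,1]$ bounded by $\phi$. The densities are otherwise arbitrary. In particular, each load may be any prescribed value blurred by an independent uniform error of width $1/\phi$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c$ such that, for all integers $K,\rho\geq2$, some $\phi$-smooth panel with $N,D,m,\phi\leq(K\rho)^c$ has the following property. With probability at least $0.9$, there is an initial partition into $K$ equal groups such that, for any minimum sizes $L_k\leq N/K$ and any tie-breaking rule:
\begin{enumerate}
\item R accepts more than $\rho^{K-1}$ updates, and the first $\rho^{K-1}$ together raise weighted CF by less than $1/N$;
\item a later update raises weighted CF by more than $0.45$.
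\end{enumerate}
\end{theorem}

Taking $\rho=2$ gives a number of updates exponential in a power of $p\phi$. Letting $\rho$ grow shows that no bound of the form $f(K)(p\phi)^{O(1)}$ holds for $\E T$. On these runs, an iteration limit of at most $\rho^{K-1}$, or a tolerance of at least $\rho^{-(K-1)}$, stops R more than 45 pp below its final value.

The panels in Theorem~\ref{thm:lower} have a growing number of intervals. When both $K$ and $m$ are fixed and groups need only be nonempty, noise does remove the behavior of Proposition~\ref{prop:worst}.

\begin{theorem}
\label{thm:upper}
Let $L_k=1$ for all $k$, let R use the conservative rule, and put $q=\max\{K,m\}$. For an absolute constant $c$, every $\phi$-smooth panel satisfies
\begin{equation*}
\E T\leq\phi\,(NDm)^{cKq^2\log q}.
\end{equation*}
\end{theorem}

\section{Long Plateaus on Noisy Panels}
\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We arrange the groups as a chain of gears, each of which turns $\rho$ times per turn of the next. Such a run needs exponentially small gains, far below the noise level. We obtain them by letting the initial partition select noise terms that almost cancel. Cancellation by random subset sums \cite{lueker} was used for this purpose in \cite{michel}. Here, many sums must be controlled at once, and every move must be a best response.

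\subsection{Selecting Noise Terms That Cancel}

The following lemma is a second-moment estimate in the spirit of multidimensional subset-sum results such as \cite{borst}.

\begin{lemma}
\label{lem:select}
Let $Y_{l,c}$, for $1\leq l\leq n$ and $1\leq c\leq M$, be independent centered Gaussian vectors in a Euclidean space, with covariance $\Sigma_l$ depending only on $l$. Suppose that $\sum_l\Sigma_l\succeq\lambda^2I$ and $\operatorname{tr}\Sigma_l\leq\lambda^2/h$, where $\lambda>0$ and $h\geq1$. Fix $b$ with $\|b\|\leq\lambda$. With probability at least $1-36n/M$, some selection $(c_1,\ldots,c_n)$ satisfies
\begin{equation*}
\Big\|\sum\nolimits_lY_{l,c_l}-b\Big\|\leq2n\lambda2^{-h}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may assume $M\geq3n$. Multiply all vectors by $\Sigma^{-1/2}$, where $\Sigma=\sum_l\Sigma_l$. Since $\|\Sigma\|\leq n\lambda^2$, it suffices to obtain error $2\sqrt n\,2^{-h}$ when $\sum_l\Sigma_l=I$, $\operatorname{tr}\Sigma_l\leq1/h$, and $\|b\|\leq1$. The dimension $r$ is then at most $n/h$.

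Let $\delta=2^{-h}$, let $g$ be the density of $\mathcal N(0,\delta^2I)$, and let $Z$ be the average of $g(\sum_lY_{l,c_l}-b)$ over all selections. Then
\begin{equation}
\E Z\geq e^{-1/2}\big(2\pi(1+\delta^2)\big)^{-r/2}.
\label{eq:EZ}
\end{equation}
Consider two selections that agree exactly on an index set $U$, and put $\Sigma_U=\sum_{l\in U}\Sigma_l$. If $U$ is empty, their terms are independent. In general, given the vectors of the first selection, the expected term of the second is at most $\det\big(2\pi((1+\delta^2)I-\Sigma_U)\big)^{-1/2}$. For each eigenvalue $x\in[0,1]$ of $\Sigma_U$, convexity gives
\begin{equation*}
-\ln\big(1-x/(1+\delta^2)\big)\leq x\ln(1+\delta^{-2})\leq xh\ln5.
\end{equation*}
The conditional expectation is therefore at most $e^{1/2}3^{|U|}\E Z$. At most a fraction $M^{-|U|}$ of all pairs agree exactly on $U$, so
\begin{equation*}
\frac{\operatorname{Var}Z}{(\E Z)^2}\leq e^{1/2}\big((1+3/M)^n-1\big)\leq\frac{9n}{M}.
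\end{equation*}
By Chebyshev's inequality, $Z\geq\E Z/2$ with the stated probability. Some term is then at least $\E Z/2$. By \eqref{eq:EZ}, its squared error is at most $\delta^2(rh\ln5+1+2\ln2)\leq4n\delta^2$.
\end{IEEEproof}

\subsection{Construction of the Panel}

Label the groups $0,\ldots,G$, where $G=K-1$. Group 0 is the \emph{reserve}, and the others are \emph{gears}. For a sufficiently large absolute integer $C_0$, set
\begin{gather*}
a=C_0K\rho,\qquad J=2a+2\rho+2,\qquad M_1=10^4KJ^2,\\
p_0=J^2M_1+2(a+2),\quad J_2=2Jp_0,\quad M_2=10^4KJ_2.
\end{gather*}

\emph{Pairs and programs.} A \emph{pair} consists of two customers with the same two \emph{home} groups. One member starts in each home, and \emph{switching} the pair exchanges them. For $0\leq k<G$, the link pair $b_k$ has homes $k$ and $k+1$. The link pair $b_G$ has homes $G$ and $0$. Each gear $k$ also has $a$ private pairs with homes $k$ and $0$, and thus $a+2$ pairs in total.

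The \emph{program} of gear $k$ is a cyclic word $\pi_0,\ldots,\pi_{J-1}$ whose letters are its pairs. To form it, list the private pairs twice in the same order. Then insert $b_{k-1}$ after each of the first $2\rho$ entries and $b_k$ after each of the next two.

Let $X_j$ be the set of pair members in gear $k$ after switching $\pi_0,\ldots,\pi_{j-1}$. Each pair occurs an even number of times, so $X_J=X_0$, and we read positions modulo $J$. The sets $X_0,\ldots,X_{J-1}$ are distinct. Indeed, the private pairs pass through $2a$ distinct patterns, and two positions with the same private pattern differ by one link switch.

\emph{Working days.} Each day has $N$ \emph{personal} intervals, one per customer, and $JM_1+M_2+K$ \emph{shared} intervals. There are three kinds of working days, on which each group is \emph{permitted} certain shared intervals.
\begin{itemize}
\item On one \emph{address day}, group $k$ is permitted one interval, named $k$.
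\item Each gear has $J$ \emph{wheel days}. On these, it is permitted intervals named $(j,c)$, where $0\leq j<J$ and $1\leq c\leq M_1$.
\item Each gear has $J_2$ \emph{tuning days}. On these, it is permitted intervals named $1,\ldots,M_2$.
\end{itemize}
On a gear's wheel and tuning days, all other groups are permitted only one further interval, called \emph{idle}.

\emph{Other customers.} Each tuning day of gear $k$ has its own $M_2$ customers, called \emph{tuners}, with homes $k$ and $0$. The initial partition will place one of them in gear $k$ and the rest in the reserve. Finally, each group has at least $300K$ \emph{anchors}, for which it is the only home. Their numbers are chosen as small as possible subject to all initial groups having equal size.

\emph{Signals.} At the shared intervals of working days, define $\mu_{i,d}(t)=0$ except in the following cases.
\begin{enumerate}
\item An anchor has $\mu=-10J$ at each interval not permitted to its group.
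\item On the address day, every other customer has $\mu=-10J$ at interval $k$ unless $k$ is one of its homes.
\item On a wheel day of a gear, at interval $(j,c)$, a member of one of that gear's pairs other than $\pi_j$ has $\mu=1$ if it belongs to $X_j$ and $\mu=-1$ otherwise.
\item On a tuning day, its $c$th tuner has $\mu=1$ at interval $c$ and $\mu=-1$ at the other intervals in $\{1,\ldots,M_2\}$.
\end{enumerate}

\emph{Loads on working days.} At a shared interval, the load is $0.7+(\mu+\xi)/(1000J)$, where the $\xi$ are independent centered Gaussians. Two kinds of entries are \emph{strong}:
\begin{itemize}
\item those of a gear's tuners at the intervals $(j,c)$ of its wheel days;
\item those of a gear's pair members at the intervals $1,\ldots,M_2$ of its tuning days.
\end{itemize}
Strong entries have standard deviation $\sigma_2=1/(110p^2)$. All others are \emph{weak} and have standard deviation $\sigma_1=\sigma_2/p^4$. A customer's load is uniform on $[0.99,1]$ at its own personal interval and uniform on $[0,0.1/N]$ at the other personal intervals.

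\emph{Release days.} We add 99 release days per working day. Two of their intervals are named \emph{idle} and \emph{active}. All nominal loads on these days are zero, with four exceptions:
\begin{itemize}
\item $100K+2$ reserve anchors have load 1 at the idle interval;
\item $100K$ other reserve anchors have load 1 at the active interval;
\item one anchor in each gear has load $1/2$ at the idle interval;
\item the member of $b_G$ that starts in the reserve has load 1 at the active interval.
\end{itemize}
Each actual load is uniform on a subinterval of $[0,1]$ of length $0.1/N$ containing its nominal value. This completes the panel, whose dimensions are polynomial in $J$.

\emph{Size of the noise.} Let $\mathcal B$ be the event that every $|\xi|$ is at most $10p$ times its standard deviation. By Chebyshev's inequality, $\Pr[\mathcal B]\geq0.99$. We analyze untruncated Gaussians and include $\mathcal B$ in the success event. Conditioning every load on $[0,1]$ can then only increase the probability of success. The conditioned panel is $\phi$-smooth with $\phi$ polynomial in $J$.

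On $\mathcal B$, each customer peaks at its own personal interval on every working day. Thus $c_d=N/B_d\in[1,1.02]$ is a function of the personal loads, on which we condition from now on. No group with two or more members peaks at a personal interval of a working day. Its load there is at most $1.1$, whereas its load at a shared interval exceeds $1.3$.

Up to a common positive factor and irrelevant constants, the normalized loads at shared intervals of working days are therefore $c_d\mu+\zeta$, where $\zeta=c_d\xi$. We call these two parts \emph{signal} and \emph{noise}. On $\mathcal B$,
\begin{equation}
\sum_{\text{all}}|\zeta|\leq0.1,\qquad
\sum_{\text{weak}}|\zeta|\leq\omega:=11p^2\sigma_1.
\label{eq:noise}
\end{equation}
In particular, a comparison in which the signals differ by at least one is decided by the signals.

\subsection{Choice of the Initial Partition}

Put $\Delta=\sigma_1/(4J\rho^G)$. We apply Lemma~\ref{lem:select} twice to each gear $k$.

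\subsubsection{Stage 1: Selecting Wheel Intervals}

For each position $j$ and wheel day $d$, we select one interval $t_{j,d}$ among the $M_1$ intervals $(j,c)$. Let $\eta^{\mathrm{in}}_{j,d}$ be the noise at $t_{j,d}$ of the member of $\pi_j$ that enters the gear at position $j$. Let $\eta^{\mathrm{out}}_{j,d}$ be minus the noise at $t_{j,d}$ of the member that leaves. These form two $J\times J$ matrices.

Define $E_0=0$ and $E_k=\rho E_{k-1}+J-1$. For both matrices, the target for each column sum is $-\Delta$, and the target for row $j$ is
\begin{equation}
\begin{cases}
\Delta,&\pi_j\text{ private},\\
(E_{k-1}+1)\Delta,&\pi_j=b_{k-1},\\
-E_k\Delta,&\pi_j=b_k.
\end{cases}
\label{eq:rows}
\end{equation}
In gear $G$, the first and second rows for $b_G$ instead have targets $\Delta$ and $-(2E_G+1)\Delta$. In every case, the row targets sum to $-J\Delta$, as do the column targets. Each target has absolute value at most $2J\rho^G\Delta$, so the vector of all $4J$ targets has norm at most $\sqrt J\sigma_1$.

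For one matrix, the row and column sums lie in the space of pairs $(\alpha,\beta)$ with $\sum_j\alpha_j=\sum_d\beta_d$. On this space,
\begin{equation*}
\sum\nolimits_{j,d}(\alpha_j+\beta_d)^2\geq J\big(\|\alpha\|^2+\|\beta\|^2\big).
\end{equation*}
For a fixed selection, the sums of the two matrices thus have covariance at least $J\sigma_1^2I$ on the product of two such spaces. Each index $(j,d)$ contributes a vector of expected squared norm at most $5\sigma_1^2$. Lemma~\ref{lem:select} applies with $n=J^2$, $M=M_1$, $\lambda=\sqrt J\sigma_1$, and $h=J/5$. Since $G\log_2\rho\leq K\rho\leq J/(2C_0)$, its error is at most $\Delta/10$ when $C_0$ is large.

Write $\eta=\eta^{\mathrm{in}}+\eta^{\mathrm{out}}$ and $g_d=-\sum_j\eta_{j,d}/J$, so that $g_d\geq1.8\Delta/J$. Define
\begin{equation}
v_{0,d}=0,\qquad v_{j+1,d}=v_{j,d}+\eta_{j,d}+g_d.
\label{eq:levels}
\end{equation}
This recursion is consistent modulo $J$, and $|v_{j,d}|\leq2\omega$ on $\mathcal B$.

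\subsubsection{Stage 2: Selecting Tuners}

For each tuning day $l$ of the gear, we select the index $c_l$ of the tuner placed in it. The \emph{intended} interval of the gear on that day is $c_l$. Wherever a group has only one permitted interval, that interval is its intended one.

For a wheel day $d$ and an interval $t=(j,c)$, let $U_{d,t}$ be the total noise at $(d,t)$ of the gear's anchors, its selected tuners, and the members of $X_j$. For a member $i$ of one of the gear's pairs, let $\theta_{i,k}$ be its total noise at the gear's intended intervals, over all working days other than the gear's wheel days. Let $\theta_{i,0}$ be the corresponding sum for the reserve over all working days. This last sum involves only weak entries. We require, each to within $\Delta/(10J)$,
\begin{equation}
U_{d,t}\approx
\begin{cases}
v_{j,d},&t=t_{j,d},\\
-5\omega,&t\text{ not selected},
\end{cases}
\qquad
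\theta_{i,k}\approx\theta_{i,0}.
\label{eq:tune}
\end{equation}

Each of these $p_0$ left-hand sides is a weak part plus one strong entry per tuning day $l$, and that entry is determined by $c_l$. Condition on the weak noise, and collect the strong entries for the choice $c_l=c$ in a vector $Y_{l,c}\in\mathbb R^{p_0}$. All coordinates of all these vectors are independent.

When the weak noise satisfies \eqref{eq:noise}, the resulting target for $\sum_lY_{l,c_l}$ has norm at most $6\omega\sqrt{p}\leq\sigma_2$. Lemma~\ref{lem:select} applies with $n=J_2$, $M=M_2$, $\lambda=\sqrt{J_2}\sigma_2$, and $h=J$. Because $p$ and $J_2$ are polynomial in $J$, its error $2J_2^{3/2}\sigma_22^{-J}$ is at most $\Delta/(10J)$ when $C_0$ is large.

The $2G$ applications of the lemma fail with total probability below $0.01$. Hence, with probability above $0.9$, the event $\mathcal B$ holds and all selections exist. They define the initial partition, in which every gear is at position 0.

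\subsection{The Resulting Run}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We show inductively that the following holds until $b_G$ switches. Anchors and tuners keep their initial groups, each pair has one member in each home, and the pair members in each gear form some set $X_j$. We then call $\pi_j$ the gear's \emph{current} pair. A pair is \emph{ready} if it is current in each of its homes that is a gear.

\emph{Peak step.} On release days, every group peaks at the idle interval, since the nominal margins are at least $1/2$ and aggregate errors are at most $0.1$. On working days, anchors exclude all intervals that are not permitted. On its tuning days, a gear peaks at its intended intervals, by the signal of the selected tuner.

Consider a wheel day $d$ of a gear at position $j$. The aggregate signal at $(j',c)$ is $c_d(a+1-2f)$, where $f$ counts the pairs other than $\pi_{j'}$ on which $X_j$ and $X_{j'}$ differ. We have $f=0$ exactly when $X_j\in\{X_{j'},X_{j'+1}\}$, that is, when $j'\in\{j,j-1\}$. Noise decides among the intervals of these two positions.

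By \eqref{eq:levels} and \eqref{eq:tune}, and up to errors of $\Delta/(10J)$, the aggregate noise is $v_{j,d}\geq-2\omega$ at $t_{j,d}$. It is $v_{j-1,d}+\eta_{j-1,d}=v_{j,d}-g_d$ at $t_{j-1,d}$, and at most $-4\omega$ at the unselected intervals. The unique peak is therefore $t_{j,d}$.

\emph{Reassignment step.} Release days contribute equally to all scores of a customer. The address day makes every customer prefer its homes to all other groups. Each tuner prefers its present home by a signal margin of at least one.

A pair member has zero signal in the reserve and in a gear where its pair is current. In any other home gear, its signal is at least $J$ if it is in that gear and at most $-J$ if it is not. Both members of a pair that is not ready therefore prefer to stay.

For a ready pair, the signals tie. A member gains a row sum of $\eta^{\mathrm{in}}$ from entering a gear and a row sum of $\eta^{\mathrm{out}}$ from leaving one, while the $\theta$ terms nearly cancel by \eqref{eq:tune}. By \eqref{eq:rows}, the targeted gain is $\Delta$ for a private pair, for $b_0$, and for the first switch of $b_G$. For any other link, it is $(E_k+1)\Delta-E_k\Delta=\Delta$. The total error is at most $0.4\Delta$, so both members strictly prefer to move.

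Switching all ready pairs thus gives each customer its unique best group and keeps the sizes equal. It is the unique optimal reassignment for all $L_k\leq N/K$. Each gear whose current pair is ready advances one position, which completes the induction.

\emph{Length of the plateau.} Some pair is always ready. Otherwise, the current pair of gear 1 would be $b_1$, that of gear 2 would be $b_2$, and so on, which would make $b_G$ ready. Since the run is finite, $b_G$ eventually switches.

Before this happens, $b_{G-1}$ has switched $2\rho$ times. Moreover, if $b_k$ has switched $n$ times, the program of gear $k$ shows that $b_{k-1}$ has switched at least $2\rho\lceil n/2\rceil\geq\rho n$ times. Hence $b_0$ switches more than $\rho^G$ times before $b_G$ does, each time in a different update.

Throughout these updates, the total signal at the group peaks and the contribution of the release days are constant. By \eqref{eq:noise}, weighted CF rises by at most $0.1/(1000JND)<1/N$.

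\emph{Release.} After $b_G$ switches, gear $G$ peaks at the active interval on every release day, while the reserve still peaks at the idle one. Exchange the $100K$ reserve anchors having active load with $100K$ anchors of gear $G$ having zero nominal load on release days. This exchange is feasible. On each release day, it increases $Q$ by at least
\begin{equation*}
\frac{100K-0.3}{200K+3.1+G/2}\geq0.49.
\end{equation*}
On each working day, it decreases $Q$ by at most one. Since R reassigns exactly, its next update raises weighted CF by at least $0.99\cdot0.49-0.01>0.45$.
\end{IEEEproof}

\section{A Polynomial Bound for Fixed Numbers of Groups and Intervals}
\label{sec:upper}

This section proves Theorem~\ref{thm:upper}, so $L_k=1$ and ties follow the conservative rule. As in \cite{etscheid,angel,boodaghians}, slow progress forces many independent linear forms in the loads to be small, and sums over closed walks eliminate the variables that do not move. However, the possible move sequences can be too numerous for a union bound. We show instead that the sequence can be reconstructed from a short code and the exact values of those forms. Different sequences with the same code then occupy disjoint parts of one small cube. A related use of reconstruction appears in \cite{moitra}.

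\subsection{Linear Structure}

A \emph{state} $x$ assigns values to $N$ customer labels and $KD$ peak times. There are at most $p$ such \emph{variables}, each with at most $q$ values. Writing $k(i)$ for the label of customer $i$, we have $Q=\ip{w}{F(x)}$, where
\begin{equation*}
F(x)_{i,d,t}=\sum\nolimits_k\mathbf 1\{k(i)=k\}\,\mathbf 1\{\tau_{k,d}=t\}.
\end{equation*}
A \emph{comparison} $e=(u,\alpha,\beta)$ consists of a variable and two of its values. Its vector at $x$ is $f_e(x)=F(x^{u\leftarrow\beta})-F(x^{u\leftarrow\alpha})$, and its \emph{gain} is $\ip{w}{f_e(x)}$. This vector lies in $\{0,\pm1\}^p$ and is \emph{balanced}, meaning that its entries sum to zero over $t$ for each $(i,d)$. We use two further properties.

\emph{Bounded overlap.} The vector $f_e(x)$ is supported on $\mathcal S_u$, the set of coordinates that involve the customer or day of $u$. Each coordinate belongs to $K+1$ of these sets. For a subspace $W$, let $W_u$ consist of its vectors supported on $\mathcal S_u$. Then
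\begin{equation}
\sum\nolimits_u\dim W_u\leq(K+1)\dim W.
\label{eq:overlap}
\end{equation}
Indeed, the dimension of a subspace is the number of positions at which one of its vectors has its first nonzero entry. Each such position for $W_u$ lies in $\mathcal S_u$ and is also such a position for $W$.

\emph{Elimination of fixed variables.} Fix the variables outside a set $A$, and let $\bar x$ be $x$ with those variables reset to the value 1. Each term of $F$ involves two variables, so $F(x)-F(\bar x)$ is a constant plus a sum $\sum_{u\in A}\psi_u(x_u)$. For $u\in A$, it follows that
\begin{equation}
f_{(u,\alpha,\beta)}(x)=f_{(u,\alpha,\beta)}(\bar x)+\psi_u(\beta)-\psi_u(\alpha).
\label{eq:eliminate}
\end{equation}

The entries of $w$ are dependent, but balanced forms still have bounded densities.

\begin{lemma}
\label{lem:density}
Let $M$ be an integer matrix with $r$ linearly independent balanced rows. Every Borel set $Y\subseteq\mathbb R^r$ satisfies $\Pr[Mw\in Y]\leq(p^2\phi)^r\operatorname{vol}(Y)$.
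\end{lemma}

\begin{IEEEproof}
Almost surely, each customer has a unique peak on each day. Deleting the corresponding columns preserves the rank of $M$, since each is minus the sum of the other columns for that customer and day. Hence some set $\mathcal J$ of $r$ columns avoids all individual peaks and gives a nonsingular submatrix.

Fix a possible $\mathcal J$, and let $\widetilde B_d\leq N$ be computed like $B_d$ but without the loads in $\mathcal J$. If $\mathcal J$ avoids the peaks, then $B_d=\widetilde B_d$. Given the loads outside $\mathcal J$, the vector $M(\ell_{i,d}(t)/\widetilde B_d)_{i,d,t}$ is an affine function of the loads in $\mathcal J$ with absolute determinant at least $N^{-r}$. Its density is thus at most $(N\phi)^r$. Summing over at most $p^r$ sets $\mathcal J$ proves the claim.
\end{IEEEproof}

We also need a variant of a lemma of Goemans, reported in \cite{radzik}. Put $\Lambda=5p$.

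\begin{lemma}
\label{lem:scales}
Let $f_1,\ldots,f_n\in\{0,\pm1\}^p$ span a space of dimension $g\geq1$. Suppose that the numbers $\gamma_j=\ip{w}{f_j}$ are positive and satisfy $\gamma_{j+1}<\gamma_j/\Lambda$. Then $n<2g$.
\end{lemma}

\begin{IEEEproof}
Otherwise, consider the sums $\sum_{j\leq2g}c_jf_j$ with integers $0\leq c_j<\Lambda$. They have distinct inner products with $w$, so they are distinct. Some $g$ coordinates determine every vector in the span, and each coordinate of these sums takes at most $4g\Lambda$ values. Thus $\Lambda^{2g}\leq(4g\Lambda)^g$, which gives the contradiction $\Lambda\leq4p$.
\end{IEEEproof}

\subsection{Windows of Slow Progress}

Fix $\varepsilon>0$. Call the loads \emph{regular} if both of the following hold:
\begin{itemize}
\item $|w_{i,d}(t)-w_{i,d}(t')|>\varepsilon$ for all $i$, $d$, and $t\neq t'$;
\item $|\ip{w}{f}|\geq3^{-p}\varepsilon$ for every nonzero balanced $f\in\{0,\pm1\}^p$.
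\end{itemize}
By Lemma~\ref{lem:density}, regularity fails with probability at most $2p^4\phi\varepsilon$. Under regular loads, every nonempty group has unique peak times.

A \emph{round} consists of two half-rounds: an accepted reassignment and the subsequent update of peak times. Within a half-round, the gains of the moving variables add up to the change in $Q$. A variable \emph{improves} when it makes a move of strictly positive gain. A \emph{window} is a set of consecutive rounds, and it is \emph{flat} if $Q$ rises by at most $\varepsilon$ over it.

\begin{lemma}
\label{lem:best}
Under regular loads, every round of a flat window places every customer in a group of highest score. At most $K$ variables move in the window without ever improving in it.
\end{lemma}

\begin{IEEEproof}
Suppose that customer $i$ is placed in a group $k$ that does not have its highest score. Then $i$ is alone there, since otherwise it could be moved to a better group. The next half-round sets the peak times of $k$ to those of $i$. Any change would gain more than $\varepsilon$, so they already coincided. But then $k$ gave $i$ the largest possible score, a contradiction.

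A peak time that moves always improves. A customer that moves without improving must be alone in its new group, since the conservative rule would otherwise have left it in place. Two customers that move but never improve therefore cannot end the window in the same group, as the last to arrive would not have been alone.
\end{IEEEproof}

In particular, all moves in a flat window have nonnegative gains, and these gains sum to at most $\varepsilon$. Let $H=(4q)^{\lceil\log_2p\rceil}$.

\begin{lemma}
\label{lem:window}
Every window of $H$ rounds contains a window in which $s\geq1$ variables improve and at least $s/4$ of them improve at least $q$ times.
\end{lemma}

\begin{IEEEproof}
If a window with $s$ improving variables lacks this property, split it into $4q$ equal parts. The numbers of improving variables in the parts sum to less than $4q\cdot s/4+qs=2qs$. Some part thus has fewer than $s/2$. If this could be repeated $\lceil\log_2p\rceil$ times, we would reach a round in which no variable improves, which is impossible.
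\end{IEEEproof}

\subsection{Reconstructing a Flat Window}

Fix regular loads and a flat window with the property in Lemma~\ref{lem:window}. Let $A$ be the set of variables that move in it, so that $|A|\leq s+K$. Define $\bar x$ with respect to $A$.

\emph{Tests.} A \emph{test} of a comparison passes if its gain at the current state is nonnegative. At the start of each half-round, we scan, in a fixed order, the variables $u\in A$ that are about to be updated. The incumbent $\alpha$ is initially the current value of $u$. For each other value $\beta$ in turn, we test $(u,\alpha,\beta)$. If this test passes, we also test $(u,\beta,\alpha)$ and make $\beta$ the incumbent. The outcomes identify all best values of $u$. By Lemma~\ref{lem:best}, every tested gain is at most $\varepsilon$.

The \emph{header} lists $A$, its initial values, the number of rounds, and the groups containing a customer outside $A$. The header and the test outcomes determine all moves. For a peak time, the best value is unique. For a reassignment, consider the feasible partitions that keep the customers outside $A$ fixed and give each customer in $A$ a best label. By Lemma~\ref{lem:best}, all of them maximize $Q$, and they include the partition chosen by R. The header determines this family, and the conservative rule ranks its members using only the labels in $A$.

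The \emph{transcript} is the resulting sequence of tests, outcomes, and reduced states $\bar x$.

\emph{Notes.} While going through the tests, we maintain a list of linearly independent vectors, initially empty. Each comparison $e$ that has passed also has a \emph{reference} occurrence, with state $x^e$ and gain $\gamma^e$. When $e$ is tested at $x$ and has a reference, put
\begin{equation*}
z=f_e(x)-f_e(x^e)=f_e(\bar x)-f_e(\bar x^e),
\end{equation*}
where the second equality follows from \eqref{eq:eliminate}. A passing test with gain $\gamma$ receives a \emph{note} in two cases.
\begin{enumerate}
\item If $e$ has a reference and $z$ is outside the span of the list, we append $z$ to the list. The note records the index of the test.
\item If $e$ has no reference, or if $z$ is in the span and $\gamma<\gamma^e/\Lambda$, this occurrence becomes the reference. The note records the index and a rounded gain $\widehat\gamma$.
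\end{enumerate}
Here $\widehat\gamma=0$ if $\gamma=0$. Otherwise, $\widehat\gamma$ is the largest number $\varepsilon(1-1/\Lambda)^j\leq\gamma$ with integer $j\geq0$. Regularity gives $j\leq6p^2$, and
\begin{equation}
0\leq\gamma-\widehat\gamma\leq\gamma/\Lambda.
\label{eq:round}
\end{equation}
The header and the notes form the \emph{code}.

\emph{Closed walks.} A variable $u$ that improves $q$ times returns to an earlier value with an improvement in between. Choose such a closed walk by a fixed rule, and let $z_u$ be the sum of its move vectors. Then $0<\ip{w}{z_u}\leq\varepsilon$, and $z_u$ is supported on $\mathcal S_u$. The transcript shows which moves improve, and it determines $z_u$ because the $\psi_u$ terms in \eqref{eq:eliminate} telescope.

After the last test, we go through these vectors in order and append each one that is outside the current span. Let $M$ have the final list as its $r$ rows, and let $W$ be its row space. The code and transcript determine $M$, and
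\begin{equation*}
Mw\in[-\varepsilon,\varepsilon]^r.
\end{equation*}

\begin{lemma}
\label{lem:decode}
There is a decoder, independent of the loads, that recovers the transcript from the code and $y=Mw$. It uses $y$ only through finitely many affine inequalities.
\end{lemma}

\begin{IEEEproof}
The decoder replays the tests and maintains the list and the references. It declares every test with a note to pass. It declares a test without a note to pass exactly when $e$ has a reference, $z$ lies in the current span, and
\begin{equation}
\widehat\gamma^e+\ip{w}{z}\geq0.
\label{eq:predict}
\end{equation}
For $z$ in the span, $\ip{w}{z}$ is a known linear function of $y$.

By \eqref{eq:round}, the left-hand side of \eqref{eq:predict} lies between $\gamma-\gamma^e/\Lambda$ and $\gamma$, where $\gamma$ is the true gain. A failing test is therefore declared to fail. A passing test without a note has a reference, has $z$ in the span, and satisfies $\gamma\geq\gamma^e/\Lambda$. It is therefore declared to pass. The claim follows by induction over the tests. On inputs for which these steps are undefined, the decoder reports failure.
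\end{IEEEproof}

\begin{lemma}
\label{lem:count}
We have $r\geq1$. For each $r$, at most $Z^{15\kappa r}$ codes can occur, where $\kappa=q^2(K+1)$ and $Z=20qp^3H$.
\end{lemma}

\begin{IEEEproof}
The closed walks show that $W_u\neq\{0\}$ for at least $s/4$ variables. By \eqref{eq:overlap}, $1\leq s\leq4(K+1)r$, and hence $|A|\leq5(K+1)r$.

There are at most $r$ notes of the first kind. For a comparison $e$ of variable $u$, the vectors of its passing tests differ by elements of $W_u$. They thus span a space of dimension at most $\dim W_u+1$. Successive reference gains decrease by a factor greater than $\Lambda$, and only the last can be zero. By Lemma~\ref{lem:scales}, $e$ has at most $2(\dim W_u+1)$ references. The total number of notes is at most
\begin{equation*}
r+2q^2\sum\nolimits_{u\in A}(\dim W_u+1)\leq13\kappa r.
\end{equation*}
The header has at most $|A|+K+1\leq2\kappa r$ entries. There are at most $2qpH$ tests, so each note or header entry is one symbol from an alphabet of size $Z$, which also has room for a padding symbol.
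\end{IEEEproof}

\subsection{Expected Number of Updates}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix $r$ and a code. For each transcript $\Theta$ that can occur with them, let $M_\Theta$ be the associated matrix. Let $Y_\Theta$ be the set of $y\in[-\varepsilon,\varepsilon]^r$ on which the decoder outputs $\Theta$. These Borel sets are disjoint. By Lemma~\ref{lem:decode}, loads that produce this code and transcript satisfy $M_\Theta w\in Y_\Theta$. By Lemma~\ref{lem:density}, the probability that some run produces the code is at most
\begin{equation*}
\sum\nolimits_\Theta(p^2\phi)^r\operatorname{vol}(Y_\Theta)\leq(2p^2\phi\varepsilon)^r.
\end{equation*}

Put $\Gamma=5p^2Z^{15\kappa}$. We claim that the probability that some run has a flat window of $H$ rounds is at most $\Gamma\phi\varepsilon$. This is trivial if $\Gamma\phi\varepsilon\geq1$. Otherwise, Lemmas~\ref{lem:window} and~\ref{lem:count} bound the probability by
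\begin{equation*}
2p^4\phi\varepsilon+\sum\nolimits_{r\geq1}\big(2p^2Z^{15\kappa}\phi\varepsilon\big)^r\leq\Gamma\phi\varepsilon.
\end{equation*}

Since $0\leq Q\leq D$, a run with $jH$ updates contains a window of $H$ rounds that is flat for $\varepsilon=D/j$. Hence $\Pr[T\geq jH]\leq\Gamma\phi D/j$. Summing over $j\leq K^N$ gives
\begin{equation*}
\E T\leq H+H\Gamma\phi D(1+N\ln K).
\end{equation*}
Finally, $\phi\geq1$, $H=p^{O(\log q)}$, and $\Gamma=p^{O(Kq^2\log q)}$, which proves the theorem.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

Noise does not give fixed-peak refinement a polynomial guarantee in all parameters, as it does for $K$-means. When the numbers of groups and intervals grow, an unfavorable start can produce an exponentially long plateau that conceals more than 45 pp of weighted CF, even with equal group sizes. When both numbers are fixed, groups need only be nonempty, and ties are broken conservatively, the expected number of updates from the worst start is polynomial. The exponent in this bound is large, so the result is qualitative and does not predict the iteration counts observed in \cite{galvez}.

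Three questions are not settled here. First, Theorem~\ref{thm:upper} does not cover minimum sizes above one that bind, because these force several customers to move together. Second, we do not know whether a polynomial bound holds when only one of $K$ and $m$ is fixed. For fixed $K$, Theorem~\ref{thm:lower} shows that its degree would have to grow at least linearly with $K$. Third, the slow start in Theorem~\ref{thm:lower} is chosen after seeing the loads. Whether random starts, or the peak-time initialization of \cite{galvez}, avoid such plateaus remains open.

\end{document}
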